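\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in,footskip=0.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hp}{\mathcal{H}_\pi}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathcal{S}}

\begin{document}

\title{A short proof of phase retrieval for nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
F\"uhr and Oussa showed that every irreducible representation of a connected, simply connected nilpotent Lie group has a vector that does phase retrieval and has the full support property. We give a short proof that uses neither induction on the dimension nor induced representations. It shows that a generic vector has both properties, and even allows the recovery of all Hilbert--Schmidt operators.

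For finite groups, a dimension count removes the restrictions on exponent and size from their result on $p$-groups: every irreducible representation of a finite nilpotent group does phase retrieval.
\end{abstract}
\maketitle

\noindent{\small\textbf{Keywords:} phase retrieval; operator recovery; nilpotent Lie group; finite nilpotent group; Baire category}

\noindent{\small\textbf{AMS Subject Classification:} 42C15; 22E27; 20C15; 94A12}

\section{Introduction}

The phase retrieval problem for frames \cite{BCE} asks whether a vector is determined, up to a unimodular constant, by the absolute values of its frame coefficients; see \cite{GKR} for a survey. This paper concerns the case where the measuring vectors form a group orbit.

Let $\pi$ be a representation of a locally compact group $G$ on a Hilbert space $\Hp$. Representations are always unitary and strongly continuous. For $\eta,f\in\Hp$ write
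\[
V_\eta f(x)=\langle f,\pi(x)\eta\rangle ,\qquad x\in G .
\]
The vector $\eta$ \textbf{does phase retrieval} if $|V_\eta f|=|V_\eta h|$ implies $f\in\T h$, where $\T$ is the unit circle. If such a vector exists, we also say that $\pi$ does phase retrieval. The vector $\eta$ has the \textbf{full support property} if, for each $f\neq0$, the zero set of $V_\eta f$ is a Haar null set.

There is a well-known linear sufficient condition for phase retrieval. Let $HS(\Hp)$ be the space of Hilbert--Schmidt operators, and let $f\otimes h=\langle\,\cdot\,,h\rangle f$, so that
\begin{equation}\label{eqn:HS}
\langle f\otimes h,f'\otimes h'\rangle=\langle f,f'\rangle\,\overline{\langle h,h'\rangle} .
\end{equation}
Put
\[
\Sp(\eta)=\overline{\operatorname{span}}\,\{\pi(x)\eta\otimes\pi(x)\eta : x\in G\}\subset HS(\Hp).
\]
Following \cite{F}, we say that $\eta$ \textbf{does operator recovery} if $\Sp(\eta)=HS(\Hp)$. In finite dimensions this is the maximal span property of \cite{BBCE}. \emph{Operator recovery implies phase retrieval.} Indeed, by \eqref{eqn:HS} the equation $|V_\eta f|=|V_\eta h|$ says that $f\otimes f-h\otimes h$ is orthogonal to $\Sp(\eta)$, and $f\otimes f=h\otimes h$ means $f\in\T h$.

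Phase retrieval for finite Heisenberg groups was studied in \cite{BF}, and projective representations of finite abelian groups were treated in \cite{LJBCH}. F\"uhr and Oussa \cite[Theorem 12]{FO} then proved that every irreducible representation of a connected, simply connected nilpotent Lie group has a vector that does phase retrieval and has the full support property. We know of no other proof of this theorem. They also obtained phase retrieval for the irreducible representations of $p$-groups of exponent $p$ and order at most $p^{2+p/2}$ \cite[Corollary 34]{FO}. Operator recovery is the injectivity of the Berezin symbol map, which was considered for nilpotent Lie groups in \cite{BBC}. It has been established for affine groups over prime fields in \cite{BFO}, and recently for continuous wavelet transforms in \cite{F}, the latter by way of the commuting algebra of the conjugation action.

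The only concrete representation that we need is the following classical one; compare \cite{GKR} and \cite[Section 2.6]{F}.

\begin{example}[Time-frequency shifts]\label{ex:Heisenberg}
For $p,q\in\R^d$ and $f\in L^2(\R^d)$, let $\varrho(p,q)f(t)=e^{iq\cdot t}f(t-p)$. The orthogonality relations \cite[Chapter 1]{Fo}, a consequence of Plancherel's theorem, state that
\[
J(f\otimes h)(p,q)=\langle f,\varrho(p,q)h\rangle
\]
extends to a positive multiple of an isometry $J:HS(L^2(\R^d))\to L^2(\R^{2d})$. Let $A_\eta=J(\eta\otimes\eta)$ be the ambiguity function of $\eta$. Commuting translations and modulations gives
\[
J\big(\varrho(a,b)\eta\otimes\varrho(a,b)\eta\big)(p,q)=e^{i(b\cdot p-a\cdot q)}A_\eta(p,q).
\]
So if $B$ is orthogonal to all the operators $\varrho(a,b)\eta\otimes\varrho(a,b)\eta$, then the integrable function $JB\cdot\overline{A_\eta}$ has Fourier transform zero. Consequently, these operators have dense span whenever $A_\eta\neq0$ almost everywhere.
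\end{example}

\subsection{Main contributions}

We say that a \textbf{generic} vector has a given property if the property holds on a countable intersection of dense open subsets of $\Hp$. By Baire's theorem, such an intersection is dense. We prove the following.
\begin{itemize}
\item For every irreducible representation of a connected, simply connected nilpotent Lie group, a generic vector does operator recovery and has the full support property (Theorem \ref{thm:Lie}). This contains \cite[Theorem 12]{FO}.
\item For every irreducible representation of a finite nilpotent group, almost every vector does operator recovery (Theorem \ref{thm:finite}). This contains \cite[Corollaries 33 and 34]{FO}.
\end{itemize}

The proof in \cite{FO} is an induction on $\dim G$. Each step uses Kirillov's lemma and Mackey's theory to realize $\pi$ on vector-valued functions, and then matches the phase factors of the individual fibres. The matching requires the full support property, which must therefore be carried through the induction too.

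We replace this by one observation. A small multiple of any vector $\xi$ can be added to $\eta$ at a remote position in the group. Unless $\pi$ is essentially Example \ref{ex:Heisenberg}, an average over a short piece of the orbit of the perturbed vector then suppresses $\eta$ and returns approximately $\xi\otimes\xi$. The full support property comes separately from real analyticity, and Baire's theorem combines the two.

The devices involved are borrowed from other subjects. Baire category arguments with remote perturbations are the usual source of hypercyclic and supercyclic vectors in linear dynamics \cite{BM}. Conjugation by elements close to the identity is familiar from the Mautner phenomenon and the decay of matrix coefficients \cite{HM}. The density of analytic vectors is classical \cite{CD,N}. We prove what we need of all three.

\section{Nilpotent Lie groups}

In this section $\Hp$ is separable, as is automatic for irreducible representations of connected Lie groups. We fix a dense sequence $(\zeta_k)_{k\ge1}$ in $\Hp$. The first lemma contains the main idea, and it needs neither nilpotency nor irreducibility.

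\begin{lemma}\label{lem:perturb}
Let $\pi$ be a representation of a Lie group $G$. Suppose that a one-parameter subgroup $y(s)$ and a sequence $(a_n)$ in $G$ satisfy
\begin{equation}\label{eqn:mixing}
\pi\big(a_n\,y(s)\,a_n^{-1}\big)\longrightarrow0\quad\text{weakly as }n\to\infty,\quad\text{for every }s\neq0 .
\end{equation}
Then a generic vector does operator recovery.
\end{lemma}

\begin{proof}
For $\xi\in\Hp$ let
\[
U_\xi=\{\eta\in\Hp:\operatorname{dist}(\xi\otimes\xi,\Sp(\eta))<1\}.
\]
This set is open, since membership is witnessed by a finite sum $\sum_j c_j\,\pi(x_j)\eta\otimes\pi(x_j)\eta$, which depends continuously on $\eta$.

To see that $U_\xi$ is dense, fix $\eta\in\Hp$ and $\delta>0$, and put $\eta_n=\eta+\delta\,\pi(a_n)\xi$. As $\|\eta_n-\eta\|=\delta\|\xi\|$, it suffices to show that $\eta_n\in U_\xi$ for large $n$. We have
\[
\delta^{-1}\pi(y(s)a_n^{-1})\eta_n=\xi_s+w_{n,s},\qquad\text{where}\quad
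\xi_s=\pi(y(s))\xi,\quad w_{n,s}=\delta^{-1}\pi(y(s)a_n^{-1})\eta .
\]
Choose $r>0$ with $\|\xi_s\otimes\xi_s-\xi\otimes\xi\|\le1/2$ for $0\le s\le r$, and consider
\[
B_n=\frac1r\int_0^r(\xi_s+w_{n,s})\otimes(\xi_s+w_{n,s})\,ds\ \in\ \Sp(\eta_n).
\]
By \eqref{eqn:mixing}, the uniformly bounded numbers
\[
\langle w_{n,s},w_{n,t}\rangle=\delta^{-2}\langle\pi(a_n\,y(s-t)\,a_n^{-1})\eta,\eta\rangle
\]
tend to zero for $s\neq t$. Let $v_{n,s}$ stand for either $\xi_s$ or $w_{n,s}$. In both cases its norm is a constant $C$, so \eqref{eqn:HS} and dominated convergence give
\[
\Big\|\int_0^r w_{n,s}\otimes v_{n,s}\,ds\Big\|^2\le C^2\int_0^r\!\!\int_0^r|\langle w_{n,s},w_{n,t}\rangle|\,ds\,dt\longrightarrow0 .
\]
The same holds for the adjoint operators, so all three terms of $B_n$ involving $w_{n,s}$ tend to zero. Hence $B_n\to\frac1r\int_0^r\xi_s\otimes\xi_s\,ds$, which is within $1/2$ of $\xi\otimes\xi$. Thus $\eta_n\in U_\xi$ for large $n$.

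Finally, let $\eta\in\bigcap_kU_{\zeta_k}$. Then $\operatorname{dist}(\xi\otimes\xi,\Sp(\eta))\le1$ for all $\xi\in\Hp$, and rescaling $\xi$ shows that this distance is zero. By polarization $\Sp(\eta)$ contains all rank-one operators, so $\Sp(\eta)=HS(\Hp)$.
\end{proof}

Write $\g_1=\g$, $\g_{k+1}=[\g,\g_k]$ for the lower central series of a nilpotent Lie algebra $\g$. The step of $\g$ is the least $c\ge0$ with $\g_{c+1}=0$. By the \textbf{step of a representation} $\pi$ of a connected nilpotent Lie group $G$ we mean the step of the Lie algebra of $G/\ker\pi$. From step three on, two commutator identities yield \eqref{eqn:mixing}.

\begin{lemma}\label{lem:step3}
Let $\pi$ be an irreducible representation of step $c\ge3$ of a connected nilpotent Lie group $G$. Then a generic vector does operator recovery.
\end{lemma}

\begin{proof}
Passing to $G/\ker\pi$ does not change the spaces $\Sp(\eta)$, so assume that $\pi$ is faithful. Since $[\g,[\g,\g_{c-2}]]=\g_c\neq0$, there are $W,X\in\g$ and $Y\in\g_{c-2}$ such that
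\[
Z=[X,Y]\qquad\text{satisfies}\qquad T=[W,Z]\neq0 .
\]
The space $[\g,Z]\subset\g_c$ is central. By Schur's lemma and faithfulness, $\pi(\exp tT)=e^{i\lambda t}\,\mathrm{id}$ with $\lambda\neq0$. After rescaling $W$ we have $\pi(\exp T)=-\mathrm{id}$. Apply $\pi$ to the identity
\[
\exp(W/t)\exp(tZ)\exp(-W/t)=\exp(tZ)\exp(T).
\]
Since $\pi(\exp(-W/t))\to\mathrm{id}$ strongly as $|t|\to\infty$, we get for all $f,h\in\Hp$
\[
\langle\pi(\exp tZ)f,h\rangle+o(1)=-\langle\pi(\exp tZ)f,h\rangle .
\]
Therefore $\pi(\exp tZ)\to0$ weakly as $|t|\to\infty$.

Now let $y(s)=\exp(sY)$ and $a_n=\exp(nX)$. As $[X,Z]$ and $[Y,Z]$ are central,
\[
a_n\,y(s)\,a_n^{-1}=\exp\big(sY+nsZ+\tfrac12n^2s[X,Z]\big)=z_{n,s}\,y(s)\exp(nsZ)
\]
with central elements $z_{n,s}\in G$. These act by unimodular scalars, so \eqref{eqn:mixing} holds and Lemma \ref{lem:perturb} applies.
\end{proof}

For the full support property we use the density of analytic vectors \cite{N}: the vectors $\eta$ for which all the functions $V_\eta f$ are real analytic are dense in $\Hp$. Remark \ref{rem:analytic} gives an elementary proof for the groups in Theorem \ref{thm:Lie}.

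\begin{lemma}\label{lem:support}
Let $\pi$ be an irreducible representation of a connected Lie group $G$. Then a generic vector has the full support property.
\end{lemma}

\begin{proof}
If $\eta\ne0$ is analytic and $f\neq0$, then $V_\eta f$ is real analytic, and it is not identically zero because $\pi$ is irreducible. As $G$ is connected, its zero set is a null set. So the vectors with the full support property are dense. It remains to write their complement as a countable union of closed sets.

Let $\mu$ be a probability measure on $G$ with the same null sets as Haar measure. The complement in question is $\bigcup_kF_k$, where $F_k$ consists of those $\eta$ for which some $f$ satisfies
\[
\|f\|\le1,\qquad|\langle f,\zeta_k\rangle|\ge1,\qquad\mu\{V_\eta f=0\}\ge1/k .
\]
Here we use that each $f\ne0$ satisfies the middle condition for infinitely many $k$. Let $\eta_n\in F_k$ converge to $\eta$, with corresponding vectors $f_n$. Passing to a subsequence, we may assume that $f_n\to f$ weakly. Then $f$ satisfies the first two conditions, and $V_{\eta_n}f_n\to V_\eta f$ pointwise. Hence $V_\eta f$ vanishes on $\bigcap_m\bigcup_{n\ge m}\{V_{\eta_n}f_n=0\}$, a set of $\mu$-measure at least $1/k$. Thus $\eta\in F_k$.
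\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:Lie}
Let $\pi$ be an irreducible representation of a connected, simply connected nilpotent Lie group $G$. Then a generic vector in $\Hp$ does operator recovery and has the full support property. In particular, some vector does phase retrieval and has the full support property.
\end{theorem}

\begin{proof}
If $\pi$ has step at least three, combine Lemmas \ref{lem:step3} and \ref{lem:support}.

Suppose that the step is at most two. By Lemma \ref{lem:support}, it suffices to show that every $\eta$ with the full support property does operator recovery. Commutators are central modulo $\ker\pi$, so the Baker--Campbell--Hausdorff formula and Schur's lemma give
\[
\pi(\exp X)\,\pi(\exp Y)=e^{i\beta(X,Y)/2}\,\pi(\exp(X+Y)),\qquad X,Y\in\g,
\]
with a real alternating bilinear form $\beta$. For $X$ in the radical of $\beta$ the operator $\pi(\exp X)$ is scalar, again by Schur's lemma. On a complement of the radical, of dimension $2d$ say, $\beta$ is symplectic. If $d=0$, then $\dim\Hp=1$ and the claim is trivial. Otherwise we use the Stone--von Neumann theorem \cite[Chapter 1]{Fo}, which states that for a symplectic form the displayed relation has only one irreducible, strongly continuous unitary solution up to equivalence. We may thus assume that
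\[
\Hp=L^2(\R^d),\qquad\pi(\exp X)\in\T\,\varrho(LX),
\]
with a linear surjection $L:\g\to\R^{2d}$. Now $|A_\eta(LX)|=|V_\eta\eta(\exp X)|$, and $\exp$ carries Lebesgue measure to Haar measure. So $A_\eta\neq0$ almost everywhere, and Example \ref{ex:Heisenberg} finishes the proof.
\end{proof}

\begin{remark}\label{rem:analytic}
For $G$ as in Theorem \ref{thm:Lie}, analytic vectors can be produced by a direct smoothing argument; compare \cite{CD,Go}. Identify $G$ with $\g$ via $\exp$. Choose a basis $e_1,\dots,e_m$ of $\g$ and integer weights $\nu_j\ge1$ with $\g_k=\operatorname{span}\{e_j:\nu_j\ge k\}$ for all $k$. In the associated coordinates let
\[
P(x)=\sum_jx_j^{2N/\nu_j},\qquad N=\nu_1\cdots\nu_m .
\]
Every term other than $x$ in the Baker--Campbell--Hausdorff expansion of $g^{-1}x$ contains a factor $g$. So $(g^{-1}x)_j-x_j$ is a polynomial in $(g,x)$ of weighted degree less than $\nu_j$ in $x$, and $P(g^{-1}x)-P(x)$ has weighted degree less than $2N$ in $x$. Since $|x_j|\le P(x)^{\nu_j/(2N)}$, it follows that $\operatorname{Re}P(g^{-1}x)\ge P(x)/2-C$ for all $x\in\R^m$, with $C$ uniform for $g$ in bounded subsets of $\C^m$. Given $\xi\in\Hp$, put $\eta_t=c_t\int e^{-tP(x)}\pi(x)\xi\,dx$, where $c_t^{-1}=\int e^{-tP(x)}\,dx$. Then $\eta_t\to\xi$ as $t\to\infty$, and the estimate shows that
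\[
V_{\eta_t}f(g)=c_t\int e^{-tP(g^{-1}x)}\,V_\xi f(x)\,dx
\]
extends to an entire function of $g$, for every $f\in\Hp$.
\end{remark}

\section{Finite nilpotent groups}

This section is independent of the previous one. The only structural fact that it uses is that every irreducible representation of a finite nilpotent group, or more generally of a finite supersolvable group, is \textbf{monomial}, that is, induced from a one-dimensional representation of a subgroup \cite[Section 8.5]{S}.

In finite dimensions the two factors of $\eta\otimes\eta$ may be varied independently. Genericity arguments of this kind are standard for the maximal span property; compare \cite{LJBCH,CH} and \cite[Lemma 2.5]{BFO}.

\begin{lemma}\label{lem:diagonal}
Let $\pi$ be a representation of a finite group $G$ on $\C^d$. Suppose that for some $u,v\in\C^d$ the operators $\pi(x)u\otimes\pi(x)v$, $x\in G$, span $\C^{d\times d}$. Then Lebesgue almost every vector does operator recovery.
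\end{lemma}

\begin{proof}
Choose $x_1,\dots,x_{d^2}\in G$ for which these operators form a basis. For $a,b\in\C^d$, let $Q(a,b)$ be the determinant of the $d^2$ matrices $\pi(x_j)\,ab^T\pi(x_j)^*$, regarded as vectors in $\C^{d^2}$. Then $Q$ is a polynomial with $Q(u,\overline v)\neq0$. The polynomial $(s,t)\mapsto Q(s+it,s-it)$ arises from $Q$ by an invertible linear substitution, so it is nonzero, and its zeros in $\R^d\times\R^d$ form a null set. Thus $Q(\eta,\overline\eta)\neq0$ for almost all $\eta$, and for these $\Sp(\eta)=\C^{d\times d}$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $\pi$ be an irreducible monomial representation of a finite group $G$. Then almost every vector does operator recovery. In particular, every irreducible representation of a finite nilpotent group does phase retrieval.
\end{theorem}

\begin{proof}
Write $\pi=\operatorname{ind}_M^G\chi$ with $\chi$ one-dimensional. Then $\dim\pi=[G:M]$, and there is a vector $v\neq0$ with $\pi(m)v=\chi(m)v$ for all $m\in M$.

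Suppose that an irreducible representation $\sigma$ of $M$ occurs $k$ times in $\pi|_M$. By Frobenius reciprocity, $\pi$ occurs $k$ times in $\operatorname{ind}_M^G\sigma$, which has dimension $\dim\pi\cdot\dim\sigma$. Hence $k\le\dim\sigma$. So $\pi|_M$ is a direct summand of the regular representation of $M$, and therefore has a cyclic vector $u$.

For $x\in G$ and $m\in M$ we have
\[
\pi(xm)u\otimes\pi(xm)v=\overline{\chi(m)}\;\pi(x)\pi(m)u\otimes\pi(x)v .
\]
As $m$ varies, these operators span $\{f\otimes\pi(x)v:f\in\Hp\}$. As $x$ varies, the vectors $\pi(x)v$ span $\Hp$. Thus Lemma \ref{lem:diagonal} applies.
\end{proof}

\section*{Concluding remarks}

The proof of Theorem \ref{thm:Lie} shows that most vectors work, but it does not name one. The longer argument of \cite{FO} has the advantage that, beyond the statement of the theorem, it identifies Gaussians in a suitable realization as examples.

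On the other hand, Lemma \ref{lem:perturb} is not tied to nilpotent groups. For the affine group of the line acting on $L^2(\R)$, let $y(s)$ be translation by $s$ and $a_n$ dilation by $n$. Then $a_ny(s)a_n^{-1}$ is translation by $ns$, so \eqref{eqn:mixing} holds and a generic function in $L^2(\R)$ does operator recovery. This gives the one-dimensional case of \cite[Theorem 3]{F}, except for the admissibility of the wavelet, which is also obtained there.

\begin{thebibliography}{99}

\bibitem{BBCE} R.~Balan, B.~G. Bodmann, P.~G. Casazza, and D.~Edidin. Painless reconstruction from magnitudes of frame coefficients. \emph{J. Fourier Anal. Appl.}, 15:488--501, 2009.

\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 20:345--356, 2006.

\bibitem{BFO} D.~Bartusel, H.~F\"uhr, and V.~Oussa. Phase retrieval for affine groups over prime fields. arXiv:2109.07123, 2021.

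\bibitem{BM} F.~Bayart and \'E.~Matheron. \emph{Dynamics of Linear Operators}. Cambridge University Press, 2009.

\bibitem{BBC} I.~Belti\c{t}\u{a}, D.~Belti\c{t}\u{a}, and B.~Cahen. Berezin symbols on Lie groups. arXiv:1609.06256, 2016.

\bibitem{BF} I.~Bojarovska and A.~Flinth. Phase retrieval from Gabor measurements. \emph{J. Fourier Anal. Appl.}, 22:542--567, 2016.

\bibitem{CD} P.~Cartier and J.~Dixmier. Vecteurs analytiques dans les repr\'esentations de groupes de Lie. \emph{Amer. J. Math.}, 80:131--145, 1958.

\bibitem{CH} C.~Cheng and D.~Han. On twisted group frames. \emph{Linear Algebra Appl.}, 569:285--310, 2019.

\bibitem{Fo} G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem{F} H.~F\"uhr. Phase retrieval for wavelet transforms in arbitrary dimensions. arXiv:2612.03844, 2026.

\bibitem{FO} H.~F\"uhr and V.~Oussa. Phase retrieval for nilpotent groups. arXiv:2201.08654, 2022.

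\bibitem{Go} R.~Goodman. Analytic and entire vectors for representations of Lie groups. \emph{Trans. Amer. Math. Soc.}, 143:55--76, 1969.

\bibitem{GKR} P.~Grohs, S.~Koppensteiner, and M.~Rathmair. Phase retrieval: uniqueness and stability. \emph{SIAM Rev.}, 62:301--350, 2020.

\bibitem{HM} R.~E. Howe and C.~C. Moore. Asymptotic properties of unitary representations. \emph{J. Funct. Anal.}, 32:72--96, 1979.

\bibitem{LJBCH} L.~Li, T.~Juste, J.~Brennan, C.~Cheng, and D.~Han. Phase retrievable projective representation frames for finite abelian groups. \emph{J. Fourier Anal. Appl.}, 25:86--100, 2019.

\bibitem{N} E.~Nelson. Analytic vectors. \emph{Ann. of Math. (2)}, 70:572--615, 1959.

\bibitem{S} J.-P. Serre. \emph{Linear Representations of Finite Groups}. Springer, 1977.

\end{thebibliography}

\end{document}
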